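# Continual Observation of All Union-preserving Functions under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Under event-level differential privacy (DP), every union-preserving function can be released continually with nearly its static error, by a theorem of Dwork et al. [11]. Under user-level DP, Dong, Luo, and Yi [9] obtained the same conclusion for count and sum, while showing that continual observation is strictly harder for several other functions. In this paper, we settle the question for all union-preserving functions, with error measured in the maximum norm. We give a pure user-level DP mechanism for infinite streams that needs no prior knowledge of the data. At every time step, its error is within a polylogarithmic factor of that of the best static mechanism designed for the current data set and its down neighborhood. The error is given by an explicit parameter, which for histograms is the density of the densest part of the user-item graph. We also show that the radius of the neighborhood is optimal up to polylogarithmic factors, and that a polylogarithmic dependence on the domain size is necessary. The result is information-theoretic: the mechanism is not computationally efficient.**

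***Index Terms*—Differential privacy, Continual observation, User-level differential privacy, Instance optimality**

## I. Introduction

A service that publishes running statistics usually sees the same people many times. Its input is a stream $D=((x_1,u_1),(x_2,u_2),\dots)$, in which user $u_i$ contributes an item of type $x_i\in[R]$, or a dummy $\perp$. After each prefix $D_t$, it must release an estimate $\tilde F(D_t)$ of a function $F(D_t)$. The whole sequence of releases has to be $\varepsilon$-DP: the probability of any set of outcomes may change by a factor of at most $e^\varepsilon$ between neighboring streams. Under *event-DP*, neighbors differ by setting one item to $\perp$. Under *user-DP*, they differ by setting any subset of one user's items to $\perp$.

A function is *union-preserving* if $F(X\uplus X')=F(X)+F(X')$. Equivalently,
$$F(X)=\sum_{x\in X}a_x$$
for fixed vectors $a_x\in\mathbb R^d$, so $F$ is a collection of $d$ linear queries. Counts, sums, histograms, range counts, marginals, and moments are all of this form. We ask whether, under user-DP, such a function is any harder to release continually than to release once.

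### A. Previous work on event-DP

Under event-DP it is not, up to polylogarithmic factors [11, 6]. One runs a static mechanism on every dyadic time interval. An item lies in one interval per level, so parallel composition applies. Without union-preservation, the gap can be polynomial [20]. Further general reductions have recently been given for monotone maximization problems [7] and for insertion-only streams [17].

### B. Previous work on user-DP

A user may appear in every interval, so this argument breaks down under user-DP. Dong, Luo, and Yi [9] privately track the largest number $\kappa(D_t)$ of items owned by a user, truncate at that level, and apply group privacy. For count and sum, this approach is *down-neighborhood optimal*, a strong form of instance optimality (Section II-C). For histograms, it gives error $\tilde O(\kappa(D_t)/\varepsilon)$, which can be far from the static optimum. They also separate the static and continual settings for maximum frequency, maximum, and distinct count. None of these three functions is union-preserving. Recent work gives sharper bounds for continual counting and mean estimation when the pattern of user participation is restricted in advance [2, 21].

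### C. Recent work on static query release

In the static setting, down-neighborhood optimality is achievable for real-valued monotonic functions [13]. For vector-valued functions, the Euclidean error bounds of [19, 10] contain a factor of $\sqrt d$ regardless of the structure of the queries. Dick et al. [8] study a closely related notion of optimality and leave the high-dimensional case open.

Another line of work adapts to the queries, but takes the worst case over data sets under event-DP [18, 25, 12]. For arbitrary bounded queries, the optimal square-root rate for the maximum error under pure DP was obtained only recently [15, 26].

### D. Our results

We assume that the entries of $a_x$ are integers in $[-M,M]$, and we measure error in $\|\cdot\|_\infty$. The notation $\tilde O$ hides factors polylogarithmic in $t,R,d,M$, and $1/\beta$, where $\beta$ is the failure probability. It hides no dependence on $\varepsilon$.

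For a set $Q$ of queries and a multiset $X$ of items, define the *factorization cost*
$$\Phi_Q(X):=\inf\Big\{\sum_{x\in X}\|v_x\|_2\;:\;a_x(q)=\langle w_q,v_x\rangle,\ \|w_q\|_2\le1\ \text{ for all }q\in Q,\ x\in X\Big\},$$
where the vectors may have any dimension. Let $D[U]$ be the items owned by a set $U$ of users. The *hardness* of a data set is
$$h(D):=\max_{\emptyset\ne Q\subseteq[d],\ U}\ \frac{\Phi_Q(D[U])}{|Q|+\varepsilon|U|}.\tag{1}$$

Our main result is an $\varepsilon$-user-DP continual mechanism with error $\tilde O(h(D_t))$ at all times $t$ simultaneously (Theorem III.9). Conversely, every static $\varepsilon$-user-DP mechanism has error $\Omega(h(D)/\log^{2.5}d)$ on some data set obtained from $D$ by removing items of at most $2d/\varepsilon$ users (Theorem V.1). This holds even if that mechanism was designed with knowledge of $D$. There are two consequences (Corollary V.2).

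1) *Instance optimality.* Every union-preserving function has a continual mechanism that is $(2d/\varepsilon,\tilde O(1))$-down neighborhood optimal.

2) *The static and continual settings are equivalent.* Suppose some static mechanism has error $\alpha$ on a family of data sets that is closed under removing items. Then our mechanism has error $\tilde O(\alpha)$ as long as $D_t$ stays in the family. The family may restrict the number of users, the size or shape of their contributions, or their overlap. Our mechanism need not know it.

For histograms, $h(D_t)$ is the largest density of a subgraph of the user-item graph. It never exceeds $\kappa(D_t)/\varepsilon$, and it can be smaller by a factor of $\sqrt t$ (Section IV).

The radius $2d/\varepsilon$ cannot be improved by more than polylogarithmic factors (Theorem V.3). Moreover, the gap between the static and continual settings can be nearly $\sqrt{\log R}$ (Theorem V.4), whereas the event-DP reduction has no dependence on $R$.

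Our mechanism takes exponential time, and we have not optimized the large exponent of the logarithm. For count and sum, the mechanisms of [9] remain the practical choice.

## II. Preliminaries

### A. Notation

Throughout, $0<\varepsilon\le1/2$ and $\log x:=\max\{1,\log_2x\}$. A *type* is an element of $[R]$, and an *item* is one occurrence of a type. Sets of items are disjoint if they share no occurrence. We write $z|_Q$ for the restriction of a vector to the coordinates in $Q$. For another family of vectors $(c_x)$, we put $c(X):=\sum_{x\in X}c_x$ and write $\Phi^c_Q$ for its factorization cost.

We first treat streams of a known length $T$, a power of two. Let
$$L:=\log_2T+1,\qquad \Lambda:=\lceil C\log(TRdM/\beta)\rceil,$$
where $C$ is a sufficiently large absolute constant.

### B. Properties of differential privacy

We use post-processing, basic composition, and group privacy, as well as the following.

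**Lemma II.1** (Exponential Mechanism [24]). *Let $\mathcal C$ be a finite set with data-independent weights $\pi$. Suppose each $\mathrm{loss}(y)$ changes by at most $1$ when an item is added or removed. Then drawing $y\in\mathcal C$ with probability proportional to $\pi(y)e^{-\lambda\,\mathrm{loss}(y)}$ is $2\lambda$-event-DP. If $\pi$ is uniform and some candidate has loss $0$, the output has loss at most $(\ln|\mathcal C|+\Lambda)/\lambda$ with probability at least $1-e^{-\Lambda}$.*

### C. Down-neighborhood optimality

**Definition II.2** ([13, 9]). *The $\rho$-down neighborhood of $D$ consists of the data sets obtained by removing items that belong to at most $\rho$ users. Let $\mathcal L(D,\rho)$ be the infimum of all $\xi$ for which some $\varepsilon$-user-DP mechanism has error at most $\xi$, with probability at least $2/3$, on each member of this neighborhood. A mechanism is $(\rho,\zeta)$-down neighborhood optimal if, on every $D$, its error is at most $\zeta\cdot\mathcal L(D,\rho)$ with probability at least $2/3$.*

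### D. Covers and shattering

A set $\mathcal Y\subseteq\mathbb R^d$ *shatters* $Q$ with margin $\gamma$ if there is a vector $z$ with the following property: for every $\chi\in\{\pm1\}^Q$, some $y\in\mathcal Y$ has $\chi(q)(y(q)-z(q))\ge\gamma$ for all $q\in Q$. The *log-size* of a cover is the natural logarithm of its number of centers.

**Lemma II.3** ([1]). *Let $\mathcal Y\subseteq[-T,T]^d$ and $\gamma,k\ge1$. If $\mathcal Y$ shatters no set of $k$ coordinates with margin $\gamma$, then it has an $\ell_\infty$-cover of radius $O(\gamma)$ and log-size $O(k\log^2(dT))$.*

## III. Union-preserving Functions under User-DP

### A. Warm-up: putting prices on items

Consider one level of the dyadic decomposition, and call its intervals *blocks*. Truncation gives every item the same privacy cost $\varepsilon/\kappa$. More generally, we could announce a price for each type and make the privacy loss of a block at most the total price of the items that differ. Each user would pay for her own items until her budget runs out, as in individual privacy accounting [14]. Prices add up across blocks, so they can replace parallel composition.

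The difficulty is that the right prices depend on the data. In a histogram, for example, rare types should be free, and we do not know which types are rare. Prices must therefore be learned in each block, and the learning must itself be affordable.

We start every type at price zero and raise a price only when the data contains a certificate of hardness. The next subsection bounds the total weight of such certificates. This controls the bill of the *average* user, so at most half of the users run out of budget. These users are passed to a fresh copy of the mechanism, and $L$ copies serve everyone.

### B. Charging to the hardness parameter

**Lemma III.1.** *The factorization cost has the following properties.*

(i) *$\Phi_{\{q\}}(X)=\sum_{x\in X}|a_x(q)|$, and $\Phi_Q(X)\le\sum_{x\in X}\|a_x|_Q\|_2$.*

(ii) *$\Phi^c_Q(X)\le\sqrt2\,\big(\Phi_Q(X)+\Phi^{c-a}_Q(X)\big)$.*

(iii) *If $X_1,X_2,\ldots\subseteq X$ are disjoint and $Q_1,Q_2,\ldots\subseteq Q$, then $\sum_i\Phi_{Q_i}(X_i)\le\Phi_Q(X)$.*

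*Proof.* For (i), take the $w_q$ to be the standard basis, and note that always $\|v_x\|_2\ge|a_x(q)|$. For (ii), concatenate two factorizations, dividing the query vectors by $\sqrt2$ and multiplying the item vectors by $\sqrt2$. For (iii), restrict a factorization of $(Q,X)$ to each $(Q_i,X_i)$. □

In particular, $h$ does not increase when items are removed.

**Lemma III.2** (Charging). *Let $X_1,X_2,\dots$ be disjoint sets of items of $D$, owned by at most $n$ users in total. If $\Phi_{Q_i}(X_i)\ge2h(D)|Q_i|$ for all $i$, then $\sum_i\Phi_{Q_i}(X_i)\le2h(D)\varepsilon n$.*

*Proof.* Let $S$ be the sum. Apply Lemma III.1(iii) with $Q=\bigcup_iQ_i$, and then (1). This gives $S\le h(D)(\sum_i|Q_i|+\varepsilon n)\le S/2+h(D)\varepsilon n$. □

### C. Estimating the cheap part of a block

We now build a static event-DP routine. It takes public vectors $c_x\in[-1,1]^d$, a parameter $g\ge1$, and a multiset $X$ of at most $T$ items. At a privacy cost of $\tilde O(1/g)$ per item, it announces a set of *deferred* types and estimates the sum of all other items with error $\tilde O(g)$.

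A *filter* is a pair $(Q,B)$ with $\emptyset\ne Q\subseteq[d]$, $B\subseteq[R]$, and $|B|\le|Q|/\Lambda^2$. It *flags* a type $x$ if the Euclidean distance from $c_x|_Q$ to $\mathrm{span}\{c_b|_Q:b\in B\}$ exceeds $1$. A multiset is *$g$-regular* if, for every nonempty $Q$, some filter $(Q,B)$ flags at most $g|Q|$ of its items. Removing items preserves regularity, and adding $m$ items to a $g$-regular multiset makes it $(g+m)$-regular.

The next two lemmas say that irregular data is hard, while the sums of regular data have short descriptions. They are proved in Appendices A-A and A-B.

**Lemma III.3.** *Every $X$ contains disjoint sets $X_1,X_2,\dots$ (possibly none), with associated nonempty query sets $Q_i$, such that $X\setminus\bigcup_iX_i$ is $g$-regular and*
$$|X_i|>g|Q_i|,\qquad \Phi^c_{Q_i}(X_i)\ge|X_i|/\Lambda.$$

**Lemma III.4.** *There is a $\Delta=O(\Lambda^3g)$ such that, for every $r>0$, the set*
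$$\mathcal Y_r:=\{c(W):W\text{ is }g\text{-regular},\ |W|\le\min(r,T)\}$$
*has an $\ell_\infty$-cover $\mathcal N_r$ of radius $\Delta$ and log-size at most $\Lambda^2r/g$.*

Algorithm 1 estimates the sum of a regular multiset. It selects from a cover, as in [5], using an inverse sensitivity loss [3]. Each round halves the number of items that are unaccounted for. Here $\triangle$ is the multiset symmetric difference.

```
Algorithm 1: Measure.
Input: W, vectors c, g      // N_r and Δ are from Lemma III.4
y ← 0; r ← T; i ← 0;
while r ≥ g do
    i ← i + 1;
    for each z ∈ y + N_r − N_r do
        loss(z) ← min{ |W △ W'| : W' is g-regular, |W'| ≤ T,
                                   ‖c(W') − z‖∞ ≤ 2iΔ };
    Draw z with probability ∝ exp(−Λ³·loss(z)/g);
    y ← z; r ← r/2;
end
return y;
```

A candidate with no feasible $W'$ is omitted. This does not depend on $W$, and the current $y$ is never omitted.

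Algorithm 2 first makes its input regular. Let $m_s(W)$ be the least number of items whose removal makes $W$ $sg$-regular. For a set $\Pi$ of filters, let $\|\Pi\|:=\sum_{(Q,B)\in\Pi}|Q|$, and let $W_\Pi$ be the items of $W$ flagged by some filter in $\Pi$.

```
Algorithm 2: SiftAndMeasure.
Input: X, vectors c, g
W ← X; G' ← ∅;
for s ← 1, ..., L do
    for each set Π of filters do
        loss(Π) ← m_{s+1}(W \ W_Π) + |W_Π|/Λ;
    Draw Π with probability ∝ exp(−2Λ‖Π‖ − Λ³·loss(Π)/g);
    Add all types flagged by Π to G';  W ← W \ W_Π;
end
return the deferred types G' and z ← Measure(W, c, Λg);
```

**Lemma III.5.** *SiftAndMeasure is $(\Lambda^4/g)$-event-DP. With probability at least $1-\Lambda e^{-\Lambda}$, both of the following hold.*

(i) *$\|z-c(W)\|_\infty=O(\Lambda^5g)$, where $W$ consists of the items that are not deferred.*

(ii) *At most $2\Lambda\sum_i|X_i|$ items are deferred, where the $X_i$ are from Lemma III.3.*

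The proof is in Appendix A-C.

### D. Deciding which items are free

We need threshold tests for which users pay only when the answer is yes. Such tests were introduced by Kaplan, Mansour, and Stemmer [22] under approximate DP. Ghazi et al. [16] obtained pure DP by subsampling the users, and we use their idea.

Each user $u$ receives one secret bit $\sigma_u$ for all $T$ steps, equal to $1$ independently with probability $\varepsilon/4$. Let $\nu:=\Lambda^{-4}$. Given weights $f_u\in[0,1]$, the procedure $\mathrm{Test}(f)$ computes $s=\sum_u\sigma_uf_u$ and answers yes with probability
$$\phi=\frac1{1+e^{\Lambda-\nu s}}.$$
Write the answer as $Y\in\{0,1\}$, with $1$ for yes. Changing $\sigma_u$ from $0$ to $1$ multiplies the probability of that answer by
$$\frac{e^{\nu f_uY}}{1+\phi\,(e^{\nu f_u}-1)},\tag{2}$$
where $\phi$ is taken before the change.

### E. The continual mechanism

Each of the $L$ levels of the dyadic decomposition has its own pipeline of *stages*. A pipeline has $L$ consecutive stages for each *scale* $\tau=1,2,4,\dots$, up to the first power of two that is at least $\Lambda^4TM$. There are at most $\Lambda^3$ stages over all levels.

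When a block ends, its items enter the first stage of its level. Each stage in turn runs Algorithm 3, even if it receives no items. It outputs a vector and passes some items to the next stage. Items passed on by the last stage are dropped. The estimate for the block is the sum of the outputs of the stages. Finally, $\tilde F(D_t)$ is the sum of the estimates for the dyadic blocks that partition $[1,t]$, at most one per level.

Every stage keeps an account for each user, which persists across blocks. As soon as an account exceeds $1$, its owner is *evicted* from that stage. Her items that are still in $X$, and all her items in later blocks, are then passed directly to the next stage.

```
Algorithm 3: Stage.
Input: the items X of the block whose owners are not evicted, scale τ
b_x ← 0 for all x ∈ [R];
for b ← 2^⌈log₂ M⌉, ..., 2, 1 do                    // Screening
    for q ← 1, ..., d do
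        S ← { x ∈ [R] : b_x = 0 and |a_x(q)| > b/2 };
        n_u ← number of items of u in X with type in S;
        f_u ← min{ 1, b·n_u/(ετ) };
        if Test(f) = yes then
            b_x ← b for all x ∈ S;  bill each user u the amount f_u;
    end
end
c_x(q) ← a_x(q) if |a_x(q)| ≤ b_x, and 0 otherwise;
y ← 0; G ← ∅;
for θ ← 1, 2, 4, ... while θ ≤ 2·max{Λ⁹τ, M} do     // Estimation
    G ← G ∪ { x : b_x = θ };
    Bill each user θ/(ετ) for each of her items in X with type in G;
    if G ≠ ∅ and θ ≤ Λ⁹τ then
        (G', z) ← SiftAndMeasure(items of X with type in G, c/θ, Λ⁹τ/θ);
        y ← y + θz;
        Delete from X the items with type in G \ G';  G ← G ∩ G';
end
return y;
```

In the call to SiftAndMeasure, the vectors of types outside $G$ are set to zero, so all vectors lie in $[-1,1]^d$. Users evicted by the preceding bill take no part in the call. When $\theta>\Lambda^9\tau$, a single item costs more than $1$, so every user who is billed is evicted. Thus each item is either passed on, estimated in exactly one call, or left in $X$ with $c_x=0$.

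The *transcript* consists of all test answers and all outputs of SiftAndMeasure. It determines the releases. The transcript so far determines the next operation and its public parameters. Together with a user's own items, it also determines her accounts, her weight $f_u$, and which of her items take part in that operation.

In one stage, a user's weights over the tests answered yes sum to at most $2$. Hence, over the whole mechanism and for every transcript,
$$\sum_{\text{tests answered yes}}f_u\le2\Lambda^3.\tag{3}$$
By (2) and (3), changing $\sigma_u$ from $0$ to $1$ multiplies the probability of any transcript, or of any prefix of one, by at most $e^{2/\Lambda}\le2$.

**Lemma III.6.** *The mechanism is $\varepsilon$-user-DP.*

*Proof.* Fix a user $u$, the secret bits of all other users, and a transcript. We compare the probability of the transcript on $D$ with its probability when all items of $u$ are removed. Each is a product over operations, and the other users' inputs to every operation are the same in both.

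By Lemma III.5, an item of $u$ changes the probability of the output of a call by a factor within $\exp(\pm\theta/(\Lambda^5\tau))$. This exponent is $\varepsilon/\Lambda^5$ times the item's bill. Her bills for the calls in which she takes part total at most $1$ per stage. So all calls together contribute a factor within $e^{\pm\varepsilon/\Lambda^2}$.

The tests contribute a factor of $1$ if $\sigma_u=0$, and a factor in $(0,2]$ if $\sigma_u=1$. Averaging over $\sigma_u$ gives a factor in $[1-\varepsilon/4,1+\varepsilon/4]$. The overall ratio is therefore within $e^{\pm\varepsilon/2}$. Two neighboring streams coincide once all items of $u$ are removed, so their probabilities are within $e^{\pm\varepsilon}$. □

The tests depend on earlier answers, and through them on the secret bits. So their accuracy does not follow from a Chernoff bound. Appendix A-D proves the following.

**Lemma III.7.** *Call a test wrong if it answers yes while $\sum_uf_u\le1/\varepsilon$, or answers no while $\sum_uf_u\ge\Lambda^6/\varepsilon$. Each test is wrong with probability at most $5e^{-\Lambda}$.*

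There are at most $\Lambda^4T(d+1)$ tests and calls. So with probability at least $1-\beta$, no test is wrong and every call satisfies (i) and (ii) of Lemma III.5. We call such a run *good*.

**Lemma III.8.** *Consider a good run, a time $t$, and a stage of scale $\tau$. Let $h=h(D_t)$.*

(i) *For each block that ends by time $t$, the items $X^\circ$ present at the end of screening satisfy*
$$\sum_{x\in X^\circ}|a_x(q)-c_x(q)|\le\Lambda^7(\tau+h)\quad\text{for all }q.$$

(ii) *If $\tau\ge\Lambda^4h$ and $n$ users have reached the stage by time $t$, then at most $n/2$ of them have been evicted from it.*

*Proof.* (i) Fix $q$ and $b$, and consider the items of $X^\circ$ with $a_x(q)\ne c_x(q)$ and $b/2<|a_x(q)|\le b$. They have $b_x<b$. So if there are any, they took part in test $(b,q)$, and its answer was no. Hence $\sum_uf_u<\Lambda^6/\varepsilon$ in that test.

A user with $f_u<1$ contributes at most $\varepsilon\tau f_u$ through these items, for a total of at most $\Lambda^6\tau$. Fewer than $\Lambda^6/\varepsilon$ users have $f_u=1$. By (1) with $Q=\{q\}$, they contribute at most $(1+\Lambda^6)h$. Now sum over the at most $\Lambda/2$ values of $b$.

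(ii) It suffices to show that all bills of the stage up to time $t$ total at most $n/2$.

Consider a test $(b,q)$ answered yes, and let $X'$ be the items taking part. We have $b|X'|/(\varepsilon\tau)\ge\sum_uf_u>1/\varepsilon$, so
$$\Phi_{\{q\}}(X')\ge b|X'|/2>\tau/2\ge2h.$$
The sets $X'$ are disjoint over all such tests and all blocks. Lemma III.2 gives $\sum b|X'|\le4h\varepsilon n$. Thus the screening bills total at most $4hn/\tau$. The same bound holds for the estimation bills issued at $\theta=b_x$.

Every other bill is for an item that has just been deferred. Fix $\theta$, and collect the sets $X_i,Q_i$ of Lemma III.3 over the calls made with this $\theta$ in all blocks. The $X_i$ are disjoint and satisfy
$$\theta|X_i|>\Lambda^9\tau|Q_i|,\qquad\Phi^c_{Q_i}(X_i)\ge\theta|X_i|/\Lambda.$$
By part (i) and Lemma III.1(i), $\Phi^{c-a}_{Q_i}(X_i)\le2\Lambda^7\tau|Q_i|\le2\theta|X_i|/\Lambda^2$. Lemma III.1(ii) then gives
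$$\Phi_{Q_i}(X_i)\ge\theta|X_i|/(2\Lambda)\ge2h|Q_i|.$$
By Lemma III.2, $\sum_i\theta|X_i|\le4\Lambda h\varepsilon n$. At most $2\Lambda\sum_i|X_i|$ items are deferred, and each is next billed $2\theta/(\varepsilon\tau)$. These bills total at most $16\Lambda^2hn/\tau$.

There are at most $\Lambda$ values of $\theta$. So all bills together are at most $(8+16\Lambda^3)hn/\tau\le n/2$. □

**Theorem III.9.** *Let $F$ be any union-preserving function with $a_x\in\{-M,\dots,M\}^d$ for $x\in[R]$. Given $0<\varepsilon\le1/2$ and $0<\beta<1$, there is an $\varepsilon$-user-DP continual mechanism such that, on any infinite stream $D$, with probability at least $1-\beta$,*
$$\|\tilde F(D_t)-F(D_t)\|_\infty=O\big(h(D_t)\cdot\log^{25}(tRdM/\beta)\big)$$
*for all $t\in\mathbb Z^+$ simultaneously.*

*Proof.* First take a stream of length $T$, a good run, and a time $t$. Let $h=h(D_t)$. If $h=0$, all items so far have $a_x=0$. Then every test answers no, no call is made, and the output $0$ is exact.

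Otherwise $1/2\le h\le TM$ by Lemma III.1(i). Let $\tau^*\le2\Lambda^4h$ be the smallest scale that is at least $\Lambda^4h$. By Lemma III.8(ii), at most $T/2^L<1$ users get past the $L$ stages of scale $\tau^*$ in any pipeline. So the later stages receive no items, answer no to every test, and output exactly $0$.

Consider a stage of scale $\tau\le\tau^*$, and let $K$ be the items of a block that it receives and does not pass on. It makes at most $\Lambda$ calls, each with error $O(\Lambda^{14}\tau)$ after rescaling. Its output is therefore within $O(\Lambda^{15}\tau)$ of $c(K)$. By Lemma III.8(i), $c(K)$ is within $\Lambda^7(\tau+h)$ of $F(K)$. The release at time $t$ adds at most $\Lambda^3$ such outputs, whose sets $K$ partition $D_t$. Its error is thus $O(\Lambda^{22}h)$.

For an infinite stream, run this mechanism independently on each period $[2^p,2^{p+1})$, $p\ge0$, and add the estimates, as in [6]. In period $p$, divide both $\varepsilon$ and $\beta$ by $2(p+1)^2$. Privacy follows from Lemma III.6 and basic composition. The smaller $\varepsilon$ increases (1) by a factor of at most $2(p+1)^2$. Summing over $O(\log t)$ periods gives the bound. □

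## IV. Particular Functions under User-DP

### A. Count and sum

When $d=1$, let $\varphi_u$ be the sum of $|a_x|$ over the items of $u$. Then
$$h(D)=\max_U\frac{\sum_{u\in U}\varphi_u}{1+\varepsilon|U|}\le\frac{\max_u\varphi_u}{\varepsilon},$$
which recovers the bounds of [9] up to polylogarithmic factors.

### B. Histogram

Here $d=R$, and $a_x$ is the $x$-th unit vector. View $D$ as a bipartite multigraph with one edge per item, joining its owner to its type. Then $\Phi_Q(D[U])$ is the number $e(U,Q)$ of edges between $U$ and $Q$, so
$$h(D)=\max_{U,Q}\frac{e(U,Q)}{|Q|+\varepsilon|U|}.$$
For constant $\varepsilon$, this is the arboricity of the graph up to a constant factor. In comparison, $\kappa(D)$ is the maximum degree of a user.

For example, let each of $\sqrt t$ users visit one popular page and $\sqrt t-1$ pages that nobody else visits. Then $\kappa(D_t)=\sqrt t$, whereas $h(D_t)\le1/\varepsilon$.

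### C. Arbitrary counting queries

Let $a_x\in\{0,1\}^d$, and let user $u$ own $\kappa_u$ items. Then $\Phi_Q(D[U])\le\sqrt{|Q|}\sum_{u\in U}\kappa_u$. Since $|Q|+\varepsilon|U|\ge2\sqrt{\varepsilon|Q||U|}$, the Cauchy–Schwarz inequality gives
$$h(D)\le\frac12\sqrt{\frac1\varepsilon\sum_u\kappa_u^2}.$$
Up to polylogarithmic factors, this extends the square-root rate of [15, 26] to continual observation with unequal and unknown user contributions.

## V. The Limits of Continual Observation under User-DP

We first show that $h(D)$ is a lower bound even for a static mechanism designed for $D$. The proof, in Appendix A-E, combines a volume argument in the manner of [18, 25] with discrepancy rounding [4, 23].

**Theorem V.1.** *For every union-preserving $F$, every $\varepsilon\le1/2$, and every finite $D$,*
$$\mathcal L(D,2d/\varepsilon)=\Omega\big(h(D)/\log^{2.5}d\big).$$

**Corollary V.2.** *The mechanism of Theorem III.9, with $\beta\le1/3$, is $(2d/\varepsilon,\tilde O(1))$-down neighborhood optimal at every time. Furthermore, let $\mathcal P$ be any family of data sets closed under removing items. Suppose some static $\varepsilon$-user-DP mechanism has error at most $\alpha$ with probability at least $2/3$ on each member of $\mathcal P$. Then, with probability at least $1-\beta$, our mechanism has error $\tilde O(\alpha)$ at all times $t$ with $D_t\in\mathcal P$.*

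*Proof.* Combine Theorems III.9 and V.1, noting that $\mathcal L(D_t,\rho)\le\alpha$ whenever $D_t\in\mathcal P$. □

The radius has to grow linearly with $d$, already in the static setting.

**Theorem V.3.** *Any $(\rho,\zeta)$-down neighborhood optimal $\varepsilon$-user-DP mechanism for the histogram over $d$ types has $\rho\zeta\ge\frac12\lfloor d/(4\varepsilon)\rfloor$.*

*Proof.* Let $n=\lfloor d/(4\varepsilon)\rfloor$. For $S\subseteq[d]$, let $D_S$ have $n$ users, each owning one item of every type in $S$. The constant output $F(D_S)$ shows that $\mathcal L(D_S,\rho)\le\rho$. If $\rho\zeta<n/2$, the mechanism identifies $S$ with probability at least $2/3$. Group privacy against the empty data set then gives $\frac23\,2^de^{-\varepsilon n}\le1$, which is false. □

Finally, a dependence on the domain size is inherent in passing from the static to the continual setting.

**Theorem V.4.** *For each $d\ge2$, there are a union-preserving function with $R=2^d$ and $M=1$, and a family $\mathcal P$ closed under removing items, with the following properties.*

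(i) *Some static $\varepsilon$-user-DP mechanism has error $O(d^{1.5}\sqrt{\log d}/\varepsilon)$ with probability at least $2/3$ on each member of $\mathcal P$.*

(ii) *Suppose an $\varepsilon$-user-DP continual mechanism has error at most $\alpha$ at all times, with probability at least $2/3$, on each stream in $\mathcal P$ of length at most $d^3/\varepsilon$. Then $\alpha=\Omega(d^2/\varepsilon)$.*

*Proof.* Let the types be $x\in\{\pm1\}^d$, with $a_x=x$. Choose a constant $C_0$ such that at least half of all $d\times d$ sign matrices have spectral norm at most $C_0\sqrt d$. Let $\mathcal P$ consist of the data sets in which every set of items of a single user has a sum of Euclidean norm at most $C_0d$.

For (i), discard each user whose sum has norm above $C_0d$, and add noise with density proportional to $\exp(-\varepsilon\|z\|_2/(2C_0d))$. The noise has expected Euclidean norm $O(d^2/\varepsilon)$ and a uniformly random direction, which gives the bound.

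For (ii), let $n=\lfloor d^2/(4\varepsilon)\rfloor$. For each of the matrices above, form a stream of $d$ phases. In phase $j$, each of the same $n$ users contributes column $j$. This stream lies in $\mathcal P$. If $\alpha<n/2$, the differences between the releases at the ends of the phases reveal the matrix. Group privacy against the all-dummy stream gives $\frac23\,2^{d^2-1}e^{-\varepsilon n}\le1$, which is false. □

**Remark.** The gap is $\Omega(\sqrt{\log R/\log\log R})$. For constant $\varepsilon$, it exceeds any polylogarithmic function of $t$, $d$, and $M$ in this construction.

## VI. Streams with Deletions

The vectors $a_x$ may have either sign, so a deletion of $x$ can be treated as an item of a new type with vector $-a_x$. This doubles $R$, and Theorem III.9 applies with $h$ evaluated on the multiset of all updates so far. One cannot replace that multiset by the surviving items, even for the count function [9, Theorem VI.1].

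## Appendix A: Proofs

### A. Proof of Lemma III.3

It suffices to find one pair $(X_1,Q_1)$ in any multiset that is not $g$-regular. We then remove $X_1$ and repeat.

Choose $Q_1$ such that every filter $(Q_1,B)$ flags more than $gk$ items, where $k=|Q_1|$. Let $k'=\lfloor k/\Lambda^2\rfloor+1$. Call a sequence of items a *chain* if each of its vectors $c_x|_{Q_1}$ is at distance more than $1$ from the span of its predecessors.

Remove disjoint chains of length $k'$ for as long as possible, and let $X_1$ be their union. A maximal chain among the remaining items has length at most $k/\Lambda^2$. Its types define a filter that flags none of the remaining items. Hence $|X_1|>gk$.

Now take any factorization of $c$ on $(Q_1,X_1)$. The matrix with rows $w_q$ maps $v_x$ to $c_x|_{Q_1}$, and its squared singular values sum to at most $k$. It therefore expands $k'$-dimensional volume by at most $(k/k')^{k'/2}\le\Lambda^{k'}$. Each removed chain spans a parallelepiped of volume more than $1$. By Hadamard's inequality, $\prod\|v_x\|_2>\Lambda^{-k'}$ over the chain, so the average of $\|v_x\|_2$ over the chain exceeds $1/\Lambda$. Summing over the chains gives $\Phi^c_{Q_1}(X_1)\ge|X_1|/\Lambda$. □

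### B. Proof of Lemma III.4

We first prove the following claim by induction on $j$.

*If $|Q|=k=2^j\Lambda^2$, then the restriction of $\mathcal Y_{2gk}$ to $Q$ has a Euclidean cover of radius $2(j+1)\Lambda^2g\sqrt k$ and log-size at most $jk/\Lambda$.*

For $j=0$, the single center $0$ suffices. For $j\ge1$, let $W$ be $g$-regular with $|W|\le\min(2gk,T)$. Take a filter $(Q,B)$ that flags a set $W_1$ of at most $gk$ items, and let $W_0=W\setminus W_1$.

We have $c(W_1)\in\mathcal Y_{2g(k/2)}$. Apply the induction hypothesis to the two halves of a fixed partition of $Q$. This covers all possible vectors $c(W_1)|_Q$ with radius $2j\Lambda^2g\sqrt k$ and log-size at most $(j-1)k/\Lambda$.

Each item of $W_0$ is, on $Q$, a vector in the span given by $B$ plus a residual of norm at most $1$. Following Maurey's sampling argument, draw $k/\Lambda^2$ items of $W_0$ independently and uniformly. The suitably rescaled sum of their residuals estimates the total residual with root mean squared error at most $|W_0|\Lambda/\sqrt k\le2\Lambda g\sqrt k$. Hence $c(W_0)|_Q$ is within $2\Lambda g\sqrt k$ of a subspace spanned by at most $2k/\Lambda^2$ of the vectors $c_x|_Q$.

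There are at most $(R+1)^{2k/\Lambda^2}$ such subspaces. The projection of $c(W_0)|_Q$ has norm at most $T\sqrt k$. In each subspace, the ball of that radius has a $\sqrt k$-net of size at most $(3T)^{2k/\Lambda^2}$. So all possible vectors $c(W_0)|_Q$ are covered with radius $(2\Lambda g+1)\sqrt k\le2\Lambda^2g\sqrt k$ and log-size at most $k/\Lambda$. Adding the two covers proves the claim.

If $r\le2\Lambda^2g$, take $\mathcal N_r=\{0\}$. Otherwise, let $k=2^j\Lambda^2$ be minimal with $2gk\ge r$, so that $k<r/g$.

Suppose $\mathcal Y_r$ shatters a set $Q$ of size $k$ with margin $\Lambda^3g$. Then $k\le d$, so $j+1\le\Lambda/20$. By the Gilbert–Varshamov bound, there are at least $e^{k/8}$ sign patterns at pairwise Hamming distance at least $k/4$. They give points of $\mathcal Y_r$ at pairwise distance at least $\Lambda^3g\sqrt k$ on $Q$. But the claim covers these points with at most $e^{k/20}$ balls of radius $\Lambda^3g\sqrt k/10$, a contradiction.

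Lemma II.3 now gives a cover of radius $O(\Lambda^3g)$ and log-size at most $k\Lambda^2\le\Lambda^2r/g$. □

### C. Proof of Lemma III.5

*Privacy.* The loss in Algorithm 1 is the distance to a data-independent family, so it has sensitivity $1$. Each $m_s$ has sensitivity $1$ because regularity is preserved under removal. In Algorithm 2, an extra item affects only one of the two terms of the loss, so this loss also has sensitivity at most $1$. There are at most $2L$ selections, each $(2\Lambda^3/g)$-event-DP. The total is at most $\Lambda^4/g$.

*Sifting.* There are at most $(d(R+1))^k\le e^{\Lambda k/2}$ filters with $|Q|=k$. Therefore
$$\sum_\Pi e^{-2\Lambda\|\Pi\|}=\prod_{(Q,B)}\big(1+e^{-2\Lambda|Q|}\big)\le1+e^{-\Lambda}.\tag{4}$$

Consider round $s$, and let $m=m_s(W)$. Write $W=W^\circ\uplus E$, where $W^\circ$ is $sg$-regular and $|E|=m$. We build a good set $\Pi$ greedily. While the unflagged items are not $(s+1)g$-regular, choose a $Q$ that witnesses this. Add a filter $(Q,B)$ that flags at most $sg|Q|$ items of $W^\circ$. This filter flags more than $(s+1)g|Q|$ new items, so more than $g|Q|$ of them lie in $E$.

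At termination, $\|\Pi\|\le m/g$ and $|W_\Pi|\le(s+1)m$. Thus $\mathrm{loss}(\Pi)\le m/4$, and the sampling weight of $\Pi$ is at least $\exp(-\Lambda^3m/(2g))$. By (4), except with probability $2e^{-\Lambda}$, the selected set has
$$\mathrm{loss}\le m/2+g/\Lambda^2.\tag{5}$$
If $m=0$, the empty set has weight $1$, so it is selected except with probability $e^{-\Lambda}$. Assume these events hold in all rounds.

Let $m^{(s)}$ be the value of $m$ in round $s$, and let $m^{(L+1)}=m_{L+1}(W)$ for the final $W$. By (5),
$$m^{(s)}\le m^{(1)}/2^{s-1}+2g/\Lambda^2.$$
In particular, $m^{(L+1)}\le g$. The final $W$ is thus $(L+2)g$-regular, and hence $\Lambda g$-regular.

Each round defers at most $\Lambda$ times its loss. So at most $\Lambda m^{(1)}+g$ items are deferred in total. Lemma III.3 gives $m^{(1)}\le\sum_i|X_i|$. If this sum is zero, every round selects the empty set and nothing is deferred. Otherwise the sum exceeds $g$. This proves (ii) in both cases.

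*Measuring.* Consider Algorithm 1 with parameter $g$ and a $g$-regular input $W$. We maintain the following invariant: after $i$ rounds, there is a $g$-regular $W'$ of size at most $T$ with $|W\triangle W'|\le r$ and $\|c(W')-y\|_\infty\le2i\Delta$. Initially, $W'=\emptyset$ works.

Given the invariant, write
$$c(W)=c(W')+c(W\setminus W')-c(W'\setminus W).$$
The last two sums lie in $\mathcal Y_r$. So some candidate of the next round is within $2(i+1)\Delta$ of $c(W)$, and has loss $0$. By Lemmas II.1 and III.4, except with probability $e^{-\Lambda}$, the selected candidate has loss at most
$$\frac g{\Lambda^3}\Big(\frac{2\Lambda^2r}g+\Lambda\Big)\le\frac r2,$$
using $r\ge g$. This restores the invariant.

At termination $r<g$, so the error is at most $2L\Delta+g=O(\Lambda^4g)$. Replacing $g$ by $\Lambda g$ proves (i). The total failure probability is at most $3Le^{-\Lambda}\le\Lambda e^{-\Lambda}$. □

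### D. Proof of Lemma III.7

The number and order of the tests are fixed in advance. Fix one test, and let $\omega$ be the transcript before it. The stream is fixed, so the weights $f_u$ and their sum $N$ are functions of $\omega$.

*Wrong yes.* Changing $\sigma_u$ from $0$ to $1$ at most doubles the probability of $\omega$. So given $\omega$ and all other bits, $\sigma_u=1$ has probability at most $\varepsilon/2$. Conditioning on one bit at a time gives
$$\mathsf E[e^{\nu s}\mid\omega]\le\prod_u\Big(1+\frac\varepsilon2(e^{\nu f_u}-1)\Big)\le e^{\varepsilon\nu N}.$$
This is at most $2$ when $N\le1/\varepsilon$. Since $\phi\le e^{\nu s-\Lambda}$, a wrong yes has probability at most $2e^{-\Lambda}$.

*Wrong no.* Index the earlier tests by $j$, and let $H_u=\sum_j\phi_jf_{j,u}$. Given the secret bits and the history before test $j$,
$$\mathsf E\big[e^{-Y_jf_{j,u}}\big]=1-\phi_j(1-e^{-f_{j,u}})\le e^{-\phi_jf_{j,u}/2}.$$
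Thus $\mathsf E\exp(H_u/2-\sum_jY_jf_{j,u})\le1$. Let $\mathcal G$ be the event that $H_u\le\Lambda^4/2$ for every user. By (3), Markov's inequality, and a union bound over at most $T$ users, $\mathcal G$ fails with probability at most $e^{-2\Lambda}$.

Take an outcome $(\sigma,\omega)\in\mathcal G$ with $\sigma_u=0$, and change $\sigma_u$ to $1$. By (2), the probability of the outcome is multiplied by at least $\frac\varepsilon4e^{-2\nu H_u}\ge\frac\varepsilon{4e}$. The quantity $e^{-\nu s}$ is multiplied by at least $e^{-\nu}$.

Let $\mathcal H$ be the event $N\ge\Lambda^6/\varepsilon$, which depends only on $\omega$. The change of outcome is injective, so
$$\mathsf E\big[\mathbf 1_{\mathcal H}\,\sigma_uf_ue^{-\nu s}\big]\ge\frac\varepsilon{12}\,\mathsf E\big[\mathbf 1_{\mathcal H\cap\mathcal G}\,(1-\sigma_u)f_ue^{-\nu s}\big].$$
Put $A=\mathsf E[\mathbf 1_{\mathcal H}se^{-\nu s}]$ and $Z=\mathsf E[\mathbf 1_{\mathcal H}e^{-\nu s}]$. Summing over $u$ gives
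$$A\ge\frac\varepsilon{12}\,\mathsf E\big[\mathbf 1_{\mathcal H\cap\mathcal G}(N-s)e^{-\nu s}\big]\ge\frac{\Lambda^6}{12}\big(Z-e^{-2\Lambda}\big)-A.$$

On the other hand, $se^{-\nu s}\le2\Lambda^5(e^{-\nu s}+e^{-2\Lambda})$ for all $s\ge0$, as one sees by comparing $s$ with $2\Lambda^5$. So $A\le2\Lambda^5(Z+e^{-2\Lambda})$. For $\Lambda\ge96$, the two bounds imply $Z\le3e^{-2\Lambda}$. Since $1-\phi\le e^{\Lambda-\nu s}$, a wrong no has probability at most $e^\Lambda Z\le3e^{-\Lambda}$. □

### E. Proof of Theorem V.1

Let $\rho=2d/\varepsilon$ and $\xi>\mathcal L(D,\rho)$. Fix a mechanism that has error at most $\xi$, with probability at least $2/3$, throughout the $\rho$-down neighborhood of $D$. We show that $h(D)=O(\xi\log^{2.5}d)$.

*Step 1: Packing.* Let $r\le\rho$, and consider the sets $E\subseteq D$ owned by at most $r$ users. By group privacy, the output on $D$ is within $\xi$ of $F(D)-F(E)$ with probability at least $\frac23e^{-\varepsilon r}$. So at most $\frac32e^{\varepsilon r}$ of the vectors $F(E)$ can be pairwise more than $2\xi$ apart. Consequently, all of them are covered by at most $\frac32e^{\varepsilon r}$ balls of $\ell_\infty$-radius $2\xi$.

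Also, every item of $D$ has $\|a_x\|_\infty\le2\xi$. Otherwise, comparing $D$ with $D\setminus\{x\}$ would give $\frac23(1+e^{-\varepsilon})\le1$, which is false for $\varepsilon\le1/2$.

*Step 2: Rounding.* Take any $m\le d$ items of $D$. By Step 1, at least $\frac23(2/\sqrt e)^m$ of their subsets have sums in one ball. Once $m$ exceeds an absolute constant, two of these subsets differ in $\Omega(m)$ items. Their difference assigns signs to $\Omega(m)$ items, with a signed sum of norm at most $4\xi$. Repeat on the unsigned items, and sign the last $O(1)$ arbitrarily. This signs all $m$ items with a signed sum of norm $O(\xi\log d)$.

Now consider a combination of at most $d$ items with dyadic coefficients in $[0,1]$. Use these signs to eliminate the binary digits, from the last to the first. Eliminating the digit $2^{-i}$ costs $2^{-i}\,O(\xi\log d)$. So the combination is within $O(\xi\log d)$ of a subset sum. By continuity, this holds for all coefficients in $[0,1]$.

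*Step 3: A projection of large volume.* Assume $h(D)>0$, and let $Q,U$ attain (1). Put $k=|Q|$, $n=|U|$, and $\Phi=\Phi_Q(D[U])$. Ignore the items with $a_x|_Q=0$. Among the factorizations of $(Q,D[U])$ in $\mathbb R^k$, choose one that minimizes $\Phi'=\sum_x\|v_x\|_2$. It exists by compactness, and $\Phi'\ge\Phi$. Some $w_q$ has norm $1$, since otherwise we could rescale. Define
$$\Gamma=\frac1{\Phi'}\sum_x\frac{v_xv_x^\top}{\|v_x\|_2}.$$

We claim that $\Gamma=\sum_q\mu_qw_qw_q^\top$ for a probability vector $\mu$ supported on the $q$ with $\|w_q\|_2=1$. Suppose not. All these matrices have trace $1$, so separation gives a symmetric $H$ with $\langle H,\Gamma\rangle<0$ and $w_q^\top Hw_q>0$ for each such $q$. Replace $v_x$ by $(I+\eta H)v_x$ and $w_q$ by $(I+\eta H)^{-1}w_q$. For small $\eta>0$, this is a valid factorization of smaller cost, a contradiction.

Rotate so that $\Gamma=\mathrm{diag}(s_1^2,\dots,s_k^2)$ with $s_1\ge\dots\ge s_k\ge0$. Since $\sum_is_i^2=1$, some $j\le k$ has $js_j^2\ge1/(1+\ln d)$. Define $P:\mathbb R^d\to\mathbb R^j$ by
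$$(Pz)_i=\frac1{s_i}\sum_{q\in Q}\mu_qw_q(i)z(q).$$
The functions $q\mapsto w_q(i)/s_i$, for $i\le j$, are orthonormal in $L_2(\mu)$. Bessel's inequality gives $\|Pz\|_2\le\|z\|_\infty$. Also, $(Pa_x)_i=s_iv_x(i)$.

Let $\mathcal Z=\{\sum_xp_xPa_x:0\le p_x\le1\}$, where $x$ ranges over the items of $D[U]$. For a set $S$ of $j$ items, let $V_S$ be the matrix of the first $j$ coordinates of their vectors $v_x$. The volume formula for zonotopes, Hadamard's inequality, and the Cauchy–Binet formula give
$$\mathrm{vol}(\mathcal Z)=\Big(\prod_{i\le j}s_i\Big)\sum_S|\det V_S|\ge\Big(\prod_{i\le j}s_i\Big)\sum_S\frac{(\det V_S)^2}{\prod_{x\in S}\|v_x\|_2}=\prod_{i\le j}\Phi's_i^3\ge(\Phi s_j^3)^j.\tag{6}$$

*Step 4: Using few users.* Let $\lambda=j/(k+\varepsilon n)\le1$. A point of $\lambda\mathcal Z$ has the form $\sum_{u\in U}\lambda z_u$, where $z_u$ is a combination of the projected items of $u$ with coefficients in $[0,1]$. Consider the polytope
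$$\Big\{p\in[0,1]^U:\ \sum_up_uz_u=\sum_u\lambda z_u,\ \ \sum_up_u=\lambda n\Big\}.$$
A vertex of it has at most $j+1$ fractional coordinates. Its support therefore has size at most $\lambda n+j+1\le2j/\varepsilon\le\rho$.

So the point is a combination, with coefficients in $[0,1]$, of the projected items of at most $2j/\varepsilon$ users. By the same vertex argument, we may assume that at most $j$ items have fractional coefficients. By Step 2, the point is within Euclidean distance $O(\xi\log d)$ of $PF(E)$, for a set $E$ owned by these users.

By Step 1, $\lambda\mathcal Z$ is thus covered by at most $\frac32e^{2j}$ Euclidean balls of radius $O(\xi\log d)$. The unit ball in $\mathbb R^j$ has volume $O(1/\sqrt j)^j$, so (6) gives
$$\lambda\Phi s_j^3=O\big(\xi\log d/\sqrt j\big).$$
Finally, $\lambda\Phi=j\,h(D)$ and $s_j^3\ge(j(1+\ln d))^{-3/2}$. Hence $h(D)=O(\xi\log^{2.5}d)$. □
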